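# A Short Proof of Global Convergence for the Overrelaxed Sinkhorn–Knopp Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thibault, Chizat, Dossal and Papadakis proved that the overrelaxed Sinkhorn–Knopp algorithm converges whenever its relaxation parameters depend continuously on the iterate and strictly decrease a Lyapunov function. Their proof relies on the characterization of the optimal plan as the only feasible diagonal scaling of the initial matrix. We prove the same theorem without this characterization. The Lyapunov function turns out to be the divergence between the iterate and the set of all transport plans, so it vanishes at any feasible cluster point. The complete proof consists of one identity and three short steps, and it quotes no result on matrix scaling or duality. The same idea gives the convergence of the adaptive algorithm for costs with infinite entries, where the characterization can be false.

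## 1 Introduction

Entropic regularization turns discrete optimal transport into a problem that can be solved by normalizing in turn the rows and the columns of a matrix [6, 11]. This method, the Sinkhorn–Knopp (SK) algorithm, becomes slow when the regularization is weak. Overrelaxation accelerates it by raising each normalizing factor to a power $\omega>1$. The iterates then satisfy neither marginal constraint in general, and convergence has to be proved anew.

### 1.1 Convergence of the Sinkhorn–Knopp algorithm and of its accelerations

Many proofs are available for $\omega=1$, and they are surveyed in [7]. The closest to this article is that of Csiszár [5], which is based on the Pythagorean identity for exact projections.

For overrelaxed projections, Thibault, Chizat, Dossal and Papadakis [12, Theorem 1] obtained global convergence for every continuous choice of $\omega$ that satisfies a descent condition. Lehmann, von Renesse, Sambale and Uschmajew [10] later used the Birkhoff–Hopf theorem to treat constant parameters $0<\omega<2/(1+\Lambda)$, where $\Lambda$ is the contraction ratio of the initial matrix. Chen and Xu [4] proved global linear convergence for a momentum method safeguarded by a sufficient decrease test. Neither result contains the theorem of [12], which prescribes no range for $\omega$ and no amount of decrease. The original proof is the only one we know in that generality.

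### 1.2 Overview and contributions

We give a simpler proof of [12, Theorem 1], with the same hypotheses and the same conclusion. The only property of the optimal plan that we use is that it minimizes the objective. We do not need to know that it is positive, that it is a scaling of the initial matrix, or that feasible scalings are unique.

Section 2 fixes the notation. Section 3 contains the whole proof and a comparison with the original one. Section 4 is a complement on the explicit rule of [12] for choosing $\omega$.

**Remark 1.** The ingredients have earlier sources. Identity (4) below expresses the classical fact that adding $a_i+b_j$ to the cost does not change the optimal plan, and the same computation underlies the decrease formula of [12]. Placing a cluster point in the first argument of the divergence is an idea found in [5]. The divergence to the feasible set serves as a potential for exact projections in [9]. The second step of our proof is the usual argument for descent methods [13], as in [12]. Our contribution is to combine these so that matrix scaling theory drops out of the proof.

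## 2 Sinkhorn algorithm

### 2.1 Discrete optimal transport

Let $\mu_1\in\mathbb R^{n_1}$ and $\mu_2\in\mathbb R^{n_2}$ be probability vectors with positive entries. For an $n_1\times n_2$ matrix $\gamma$, write $A_1\gamma$ for its row sums and $A_2\gamma$ for its column sums. Set
$$\mathcal C_k=\{\gamma : A_k\gamma=\mu_k\},\qquad \Pi=\{\pi\in\mathcal C_1\cap\mathcal C_2:\pi\ge0\}.$$
The elements of $\Pi$ are called *plans*. Inequalities, powers, logarithms, exponentials and the division $\oslash$ are taken entry by entry.

### 2.2 Regularized optimal transport

The Kullback–Leibler divergence between $\pi\ge0$ and $\gamma>0$ is
$$\mathrm{KL}(\pi,\gamma)=\sum_{i,j}h(\pi_{ij},\gamma_{ij}),\qquad h(a,t)=a\log\frac at-a+t,\qquad h(0,t)=t,$$
and likewise for vectors. The function $h(a,\cdot)$ is continuous and nonnegative, and it vanishes only at $t=a$. If $a>0$, it tends to $+\infty$ as $t\to0$ and as $t\to\infty$.

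Given a cost matrix $c$ and $\varepsilon>0$, put $\gamma^0=e^{-c/\varepsilon}$. The regularized cost $\langle c,\pi\rangle+\varepsilon\,\mathrm{KL}(\pi,\mathbf 1)$ differs from $\varepsilon\,\mathrm{KL}(\pi,\gamma^0)$ by a constant. Its minimizer $\gamma^*$ over $\Pi$ therefore satisfies
$$\mathrm{KL}(\gamma^*,\gamma^0)\le \mathrm{KL}(\pi,\gamma^0)\qquad\text{for all }\pi\in\Pi. \tag{1}$$

## 3 Overrelaxed Sinkhorn–Knopp algorithm

### 3.1 Overrelaxed projections

For $\gamma>0$ and $\omega\in\mathbb R$, define
$$P^\omega_{\mathcal C_1}(\gamma)=\operatorname{diag}\big((\mu_1\oslash A_1\gamma)^\omega\big)\,\gamma,\qquad P^\omega_{\mathcal C_2}(\gamma)=\gamma\,\operatorname{diag}\big((\mu_2\oslash A_2\gamma)^\omega\big). \tag{2}$$
These matrices are positive and depend continuously on $(\omega,\gamma)$. If $\gamma\in\mathcal C_k$, then $P^\omega_{\mathcal C_k}(\gamma)=\gamma$. The SK algorithm alternates the two maps with $\omega=1$.

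A *scaling* of $\gamma^0$ is a matrix $\operatorname{diag}(u)\,\gamma^0\operatorname{diag}(v)$ with $u,v>0$. The maps (2) send scalings to scalings.

### 3.2 Lyapunov function

The Lyapunov function of [12] is
$$F(\gamma)=\mathrm{KL}(\gamma^*,\gamma).$$
On scalings of $\gamma^0$, it can be compared with the divergence from any other plan.

**Lemma 1.** *For every scaling $\gamma$ of $\gamma^0$ and every $\pi\in\Pi$,*
$$F(\gamma)\ \le\ \mathrm{KL}(\pi,\gamma)\ \le\ F(\gamma)+\mathrm{KL}(\pi,\gamma^0). \tag{3}$$

*Proof.* Write $\gamma_{ij}=u_i\gamma^0_{ij}v_j$. Since $\pi$ has marginals $\mu_1$ and $\mu_2$,
$$\mathrm{KL}(\pi,\gamma)-\mathrm{KL}(\pi,\gamma^0)=\sum_{i,j}(\gamma_{ij}-\gamma^0_{ij})-\langle\mu_1,\log u\rangle-\langle\mu_2,\log v\rangle. \tag{4}$$
The right-hand side is the same for $\pi$ and for $\gamma^*$. Hence $\mathrm{KL}(\pi,\gamma)-F(\gamma)=\mathrm{KL}(\pi,\gamma^0)-\mathrm{KL}(\gamma^*,\gamma^0)$, which lies between $0$ and $\mathrm{KL}(\pi,\gamma^0)$ by (1). ∎

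### 3.3 Global convergence

**Theorem 1** ([12, Theorem 1]). *For $k=1,2$, let $\Theta_k$ be a continuous real function on the positive matrices, and put $T_k(\gamma)=P_{\mathcal C_k}^{\Theta_k(\gamma)}(\gamma)$. Assume that for all $\gamma>0$,*
$$F(T_k\gamma)\le F(\gamma),\qquad\text{with strict inequality if }\gamma\notin\mathcal C_k. \tag{5}$$
*Then the iterates $\gamma^{\ell+1}=T_2T_1\gamma^\ell$, started at $\gamma^0=e^{-c/\varepsilon}$, converge to $\gamma^*$.*

*Proof.* Every $\gamma^\ell$ is a scaling of $\gamma^0$. The sequence $F(\gamma^\ell)$ is nonnegative and nonincreasing, so it converges.

*Step 1: compactness.* Take the positive plan $\pi_{ij}=(\mu_1)_i(\mu_2)_j$. By the right inequality in (3), $\mathrm{KL}(\pi,\gamma^\ell)$ is bounded, so the entries of $\gamma^\ell$ stay in a compact subinterval of $(0,\infty)$. It remains to show that any cluster point $\zeta$, necessarily positive, equals $\gamma^*$.

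*Step 2: $\zeta$ is a plan.* As $F(\gamma^\ell)$ and $F(\gamma^{\ell+1})$ have the same limit, continuity gives $F(T_2T_1\zeta)=F(\zeta)$. Both inequalities in $F(T_2T_1\zeta)\le F(T_1\zeta)\le F(\zeta)$ are thus equalities. By (5) we get $\zeta\in\mathcal C_1$, and then $\zeta=T_1\zeta\in\mathcal C_2$.

*Step 3: $\zeta$ is optimal.* The left inequality in (3), with $\pi=\zeta$, reads $\mathrm{KL}(\gamma^*,\gamma^\ell)\le\mathrm{KL}(\zeta,\gamma^\ell)$. Along a subsequence converging to $\zeta$, this yields $\mathrm{KL}(\gamma^*,\zeta)\le\mathrm{KL}(\zeta,\zeta)=0$. Hence $\zeta=\gamma^*$. ∎

### 3.4 Discussion

Let $S$ be the set of scalings of $\gamma^0$. The proof in [12] shares Step 2 with ours, but it concludes from the equality $S\cap\mathcal C_1\cap\mathcal C_2=\{\gamma^*\}$. This is Lemma 2 of that paper, whose proof is referred to [6]. Written in full, that route requires four facts.

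1. The minimizer $\gamma^*$ has no zero entry. This keeps the sublevel sets of $F$ away from the boundary of the orthant, where (5) is not assumed.
2. The minimizer belongs to $S$. This is obtained from Lagrange multipliers.
3. The set $S$ contains at most one plan. This is the uniqueness part of Sinkhorn's theorem [11].
4. A positive limit of elements of $S$ belongs to $S$. This is needed to apply the lemma to a cluster point, and is left implicit in [12].

Our proof neither assumes nor establishes any of them along the way. The right inequality in (3) replaces the first fact, because it lets the product plan stand in for $\gamma^*$. The left inequality replaces the other three. The Pythagorean identity used in [5] is not needed either.

## 4 Adaptive overrelaxation with infinite costs

We now apply Lemma 1 to the explicit algorithm of [12], in a setting where facts 1 and 2 can fail. Nothing in this section is needed for Theorem 1.

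Allow $c_{ij}=+\infty$, and assume that some plan is supported in $E=\{(i,j):c_{ij}<\infty\}$. From now on all matrices are supported in $E$, and positivity and sums refer only to entries in $E$. Every row and every column meets $E$, so (2) is well defined. Inequality (1) and Lemma 1 hold as before. However, $\gamma^*$ need not be a scaling of $\gamma^0$. A standard example [2], with uniform marginals, is
$$\gamma^0=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad \gamma^*=\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Fix $\theta_0\in[1,2)$ and $\delta\in(0,1]$, and let $\varphi_\omega(x)=x-x^{1-\omega}-\omega\log x$. With $w=A_k\gamma\oslash\mu_k$, the rule of [12] is
$$\theta=\max\{t\in[1,2]:\varphi_t(\min w)\ge0\},\qquad \Theta_k(\gamma)=\min\big(\max(1,\theta-\delta),\theta_0\big). \tag{6}$$
The maximum defining $\theta$ exists because $\varphi_1\ge0$. In [12], the continuity of this rule is derived from the implicit function theorem. We use instead that each step gains a fixed fraction of the gain of an SK step.

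**Lemma 2.** *With the rule (6), every $\gamma>0$ satisfies*
$$F(\gamma)-F(T_k\gamma)\ge\delta\,\mathrm{KL}(\mu_k,A_k\gamma).$$

*Proof.* Let $\omega=\Theta_k(\gamma)$. The map $T_k$ multiplies the $i$-th row or column by $w_i^{-\omega}$, so the computation in (4) gives
$$F(\gamma)-F(T_k\gamma)=\sum_i(\mu_k)_i\,\varphi_\omega(w_i).$$
Also $\mathrm{KL}(\mu_k,A_k\gamma)=\sum_i(\mu_k)_i\,\varphi_1(w_i)$. It is therefore enough to show $\varphi_\omega(w_i)\ge\delta\varphi_1(w_i)$. This is clear if $\omega=1$. Otherwise we have $1<\omega\le\theta-\delta$.

The function $g(x)=x\varphi_\theta'(x)=x+(\theta-1)x^{1-\theta}-\theta$ is convex, with $g(0^+)=+\infty$, $g(1)=0$ and $g'(1)=\theta(2-\theta)\ge0$. Hence, for some $x_0\in(0,1]$, the function $\varphi_\theta$ increases on $(0,x_0]$, decreases on $[x_0,1]$ and increases on $[1,\infty)$. Since $\varphi_\theta(1)=0$, the set $\{\varphi_\theta\ge0\}$ is an interval unbounded above. It contains $\min w$, and thus every $w_i$.

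Now write $\omega=s+(1-s)\theta$, where $s=(\theta-\omega)/(\theta-1)\in[\delta,1]$. By concavity of $t\mapsto\varphi_t(w_i)$,
$$\varphi_\omega(w_i)\ge s\,\varphi_1(w_i)+(1-s)\,\varphi_\theta(w_i)\ge\delta\,\varphi_1(w_i).\qquad∎$$

**Proposition 1.** *Assume that some plan has finite cost. With the rule (6), the iterates $\gamma^{\ell+1}=T_2T_1\gamma^\ell$ converge to $\gamma^*$, and*
$$\sum_{\ell\ge0}\Big(\mathrm{KL}(\mu_1,A_1\gamma^\ell)+\mathrm{KL}(\mu_2,A_2T_1\gamma^\ell)\Big)\le\frac{F(\gamma^0)}{\delta}. \tag{7}$$

*Proof.* Summing the inequality of Lemma 2 over all steps gives (7). For each $a\ge0$, we have $h(a,t)\to0$ if and only if $t\to a$. Hence $A_1\gamma^\ell\to\mu_1$ and $A_2T_1\gamma^\ell\to\mu_2$.

The first limit shows that $(\gamma^\ell)$ is bounded. Since the exponents lie in $[1,2]$, it also shows that $T_1\gamma^\ell-\gamma^\ell\to0$. A subsequence of $(\gamma^\ell)$ therefore converges to a plan $\zeta$, possibly with zero entries. Along this subsequence, Lemma 1 gives $F(\gamma^\ell)\le\mathrm{KL}(\zeta,\gamma^\ell)\to0$. By monotonicity the whole sequence $F(\gamma^\ell)$ tends to $0$, which means that $\gamma^\ell\to\gamma^*$. ∎

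For $\omega=1$, telescoping bounds such as (7) are the basis of the complexity estimates of [1, 3]. An inequality of the form of Lemma 2 is imposed as a test in [4], and general frameworks for dual coordinate ascent are developed in [8]. Lemma 2 shows that the margin $\delta$ in (6) already provides such a decrease.

## 5 Conclusion and perspectives

The global convergence of the overrelaxed SK algorithm follows from applying (3) to two plans: the product plan, which gives compactness, and a cluster point, which identifies the limit.

The proof of Theorem 1 does not depend on the number of marginals. With $m$ positive marginals, a finite cost and cyclic updates, identity (4) has $m$ scalar products, Step 1 uses the $m$-fold product plan, and Step 2 uses a chain of $m$ inequalities. The argument gives no information on acceleration, for which we refer to the local analyses of [10, 12]. It also relies on exact marginal constraints, so unbalanced transport would require a substitute for (4).
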